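# Mismatch Without Dimension: Optimal Rates in Zeroth-Order Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune language models using forward passes alone. In on-policy reinforcement learning, their gradient estimates have variance of order $d/\mu^2$, where $d$ is the number of parameters and $\mu$ is the perturbation scale. We prove that the factor $d$ need not be paid in rollouts. For every policy class and every reward in $[0,1]$, a one-rollout update never decreases the expected Gaussian-smoothed reward, provided that its perturbation variance shrinks by exactly the variance it injects. This update reaches an $\varepsilon$-stationary point of the smoothed objective, at a radius between $\mu/\sqrt2$ and $\mu$, in $O(\varepsilon^{-4})$ rollouts. No smoothness or effective-rank assumption is used. The rate is optimal in high dimension, even with matched data or exact evaluations. We also obtain a dimension-free rate at a prescribed radius, and the optimal dimension-free global rate for log-concave rewards. Finally, three rollouts on average simulate a gradient oracle with isotropic Gaussian noise to exponentially small error. For log-linear policies, this recovers the standard REINFORCE guarantee on the unsmoothed objective up to logarithms.

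## 1 Introduction

Zeroth-order (ZO) optimization trains large language models (LLMs) at about the memory cost of inference [2]. Its reward-only form, known as evolution strategies, has been applied to reinforcement learning (RL) with billions of parameters [3, 4]. General convergence bounds do not explain this, since they grow at least linearly with the dimension $d$ [5, 6]. The known exceptions assume additional structure, such as a Hessian of low effective rank [2, 7].

Chen et al. [1] identify a further difficulty in RL with verifiable rewards (RLVR). Evaluations at different parameters use different rollouts, so their noise does not cancel. In this *mismatched-data* regime, the estimator has variance of order $d/\mu^2$. Their stationarity bound for the smoothed objective therefore needs a number of rollouts proportional to $d$, and they turn to an offline objective instead. This leaves a basic question: *how many mismatched rollouts does on-policy optimization actually need, and must that number grow with the model?*

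Our starting point is that a ZO method adds noise to the weights twice, once when it perturbs them and once when it updates them. Apart from a component of dimension-free size, the update noise is exactly Gaussian. It can therefore replace part of the perturbation. If the method deducts this noise from its perturbation variance, the curvature term that carries $d$ in the usual analysis cancels.

Our contributions are as follows.

1. **Dimension-free convergence for arbitrary policies.** An exact improvement identity (Lem. 1) gives $\varepsilon$-stationarity in $O(\varepsilon^{-4})$ rollouts (Thm. 1). A variant needs $O(\varepsilon^{-5})$ rollouts at a prescribed radius, which is the criterion of [1, 5] (Thm. 2). For log-concave rewards, the first algorithm competes with every perturbed parameter vector (Thm. 3).
2. **Matching lower bounds.** The rates of Thms. 1 and 3 are optimal up to constants. For stationarity, matched data and exact evaluations give no improvement in the worst case (Thm. 4).
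3. **Simulation of first-order training.** Any algorithm that uses smoothed gradients with isotropic Gaussian noise can be run from rollouts at a cost independent of $d$ (Thm. 5). For log-linear policies, the same holds for the true policy gradient (Cor. 1).

## 2 Preliminaries

This section fixes the oracle, the stationarity criterion and the standard facts used below. We write $\gamma$ for the standard Gaussian measure, and we maximize reward.

### 2.1 On-Policy RL with a Rollout Oracle

Let $J(\theta)$ be the expected reward of the policy with parameters $\theta\in\mathbb R^d$.

**Assumption 1 (Rollout oracle).** The function $J:\mathbb R^d\to[0,1]$ is Borel. A rollout at $x$ returns $R\in\{0,1\}$, with $\Pr(R=1\mid\text{past})=J(x)$.

A reward in $[0,1]$ reduces to this case by flipping a coin with that bias. Assumption 1 is in force throughout.

### 2.2 Gaussian Smoothing and Stationarity

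Define $J_\sigma(\theta)=\mathbb E_{z\sim\gamma}J(\theta+\sigma z)$. This is the true expected reward of the policy with randomly perturbed weights. We call $(\theta,\sigma)$ **$\varepsilon$-stationary at scale $\mu$** if
$$\mu/\sqrt2\le\sigma\le\mu\qquad\text{and}\qquad \mu\|\nabla J_\sigma(\theta)\|\le\varepsilon .$$

Write $f=\sum_k f_k$ for the orthogonal Hermite expansion of $f\in L^2(\gamma)$. For $|r|\le1$, the noise operator is
$$U_rf(u)=\mathbb E_z f\big(ru+\sqrt{1-r^2}\,z\big)=\sum_k r^kf_k(u).$$
For $f(u)=J(\theta+\sigma u)$, Gaussian integration by parts and $\operatorname{Var}f\le1/4$ give
$$f_0=J_\sigma(\theta),\quad f_1(u)=\sigma\langle\nabla J_\sigma(\theta),u\rangle,\quad \|f_2\|_2^2=\tfrac{\sigma^4}{2}\|\nabla^2J_\sigma(\theta)\|_F^2,\quad \sum_{k\ge1}\|f_k\|_2^2\le\tfrac14. \tag{1}$$

We use three classical results.

- **Talagrand's inequality** [8]. Every law $p$ satisfies $W_2^2(p,\gamma)\le2\,\mathrm{KL}(p\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance. In particular, the mean of $p$ has squared norm at most $2\,\mathrm{KL}(p\|\gamma)$.
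- **The Brascamp–Lieb inequality** [9]. If $dp/d\gamma$ is log-concave, then $\operatorname{Cov}(p)\preceq I$.
- **Prékopa's theorem** [10]. If $J$ is log-concave, then so is $J_\sigma$.

### 2.3 Log-Linear Policies

Only Thm. 5(ii) and Cor. 1 use the following model.

**Assumption 2 (Log-linear policy).** A prompt is drawn from a fixed distribution. The policy then generates $H$ tokens from a vocabulary of size $V$, according to
$$\pi_\theta(a\mid s)\propto\pi_0(a\mid s)\exp\langle\theta,\phi(s,a)\rangle,\qquad\|\phi(s,a)\|\le1 .$$
The state $s$ consists of the prompt and the preceding tokens. The reward is an arbitrary $[0,1]$-valued function of the prompt and response.

## 3 Dimension-Free Optimization in the Mismatched-Data Regime

We first analyze one rollout exactly (Section 3.1). We then derive stationarity and global guarantees (Sections 3.2 and 3.3), prove matching lower bounds (Section 3.4), and simulate first-order training (Section 3.5).

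### 3.1 An Exact Framework for One Rollout

Fix $\theta$, $\sigma>0$ and $\rho\in(0,1)$. Draw $u\sim\gamma$, observe a rollout $R$ at $\theta+\sigma u$, and set
$$v=(2R-1)u,\qquad\theta^+=\theta+\rho\sigma v,\qquad\sigma^+=\sigma\sqrt{1-\rho^2}. \tag{2}$$
The weights move toward a successful perturbation and away from an unsuccessful one. The variance $\rho^2\sigma^2$ of the move is deducted from $\sigma^2$. Lemma 1 (proof in App. B.1) computes the effect on the reward.

**Lemma 1 (Exact improvement identity).** *Let $f(u)=J(\theta+\sigma u)$ and $\delta=J_{\sigma^+}(\theta^+)-J_\sigma(\theta)$. Then*
$$\mathbb E\,\delta=2\sum_{k\text{ odd}}\rho^k\|f_k\|_2^2\ \ge\ 2\rho\sigma^2\|\nabla J_\sigma(\theta)\|^2,\qquad \mathbb E\,\delta^2\le2\rho^2\sigma^2\|\nabla J_\sigma(\theta)\|^2+\frac{\rho^4}2 .$$

Lemma 2 (proof in App. B.1) locates the dimension in the estimator.

**Lemma 2 (Noise separation).** *On an extension of the probability space, $v=z+g$, where*
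$$z\sim\gamma,\qquad\mathbb E\,g=2\sigma\nabla J_\sigma(\theta),\qquad\mathbb E\|g\|^2\le2 .$$

**Remark.** The estimator $v/(2\sigma)$ has second moment $d/(4\sigma^2)$, in line with [1]. Lemma 2 splits it into an exact Gaussian and an unbiased estimator with second moment at most $1/(2\sigma^2)$. The two parts may be dependent, and the algorithm never needs to separate them.

### 3.2 Convergence to Approximate Stationarity

**Algorithm 1.** The inputs are $\theta_0$, $\mu$ and $N$.

1. Set $\sigma_0=\mu$ and $\rho=(2N)^{-1/2}$.
2. For $t=0,\dots,N-1$, obtain $(\theta_{t+1},\sigma_{t+1})$ from $(\theta_t,\sigma_t)$ by (2).
3. Return $\theta_{\rm out}=\theta_N+\sigma_Nz$ for a fresh $z\sim\gamma$.

Theorem 1 (proof in App. B.2) is our main upper bound.

**Theorem 1 (Dimension-free convergence).** *For every $d$ and every $J$, Algorithm 1 keeps $\sigma_t\in[\mu/\sqrt2,\mu]$ and satisfies the following.*

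*(i) Stationarity.*
$$\mathcal G:=\frac1N\sum_{t<N}\mathbb E\|\nabla J_{\sigma_t}(\theta_t)\|^2\le\frac{\sqrt2}{\mu^2\sqrt N}.$$

*(ii) Improvement of the true reward.*
$$\mathbb E\,J(\theta_{\rm out})\ge J_\mu(\theta_0)+\mu^2\sqrt{N/2}\;\mathcal G .$$

*(iii) Stability. For every $\lambda>0$,*
$$\Pr\Big(\min_{t\le N}J_{\sigma_t}(\theta_t)<J_\mu(\theta_0)-\lambda\Big)\le\frac1{\lambda^2\sqrt N}.$$

*In particular, if $N\ge32\varepsilon^{-4}$, a uniformly chosen iterate is $\varepsilon$-stationary at scale $\mu$ with probability at least $3/4$.*

**Remark.** By (ii), the expected loss relative to the initial model is at most $J(\theta_0)-J_\mu(\theta_0)$. This is the sensitivity of the pretrained model to weight noise, which can be measured before training. Nothing is assumed about the points visited later.

The criterion in [1, 5] fixes the radius at exactly $\mu$. To meet it, we absorb the update noise by weight decay. Set $\rho=N^{-3/5}/2$, draw $x_0\sim\mathcal N(\theta_0,\mu^2I)$, and iterate
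$$y_t=\theta_0+\sqrt{1-\rho^2}\,(x_t-\theta_0),\qquad x_{t+1}=y_t+\rho\mu(2R_t-1)u_t. \tag{3}$$
Here $u_t\sim\gamma$, and $R_t$ is a rollout at $y_t+\mu\sqrt{1+\rho^2}\,u_t$. Theorem 2 (proof in App. B.3) gives the rate.

**Theorem 2 (Prescribed radius).** *Let $\hat\theta=y_\tau+\rho\mu z$, with $\tau$ uniform on $\{0,\dots,N-1\}$ and $z\sim\gamma$. For every $d$ and every $J$,*
$$\mathbb E\|\nabla J_\mu(\hat\theta)\|^2\le\frac6{\mu^2N^{2/5}} .$$

### 3.3 Global Optimality for Log-Concave Rewards

The dimension also disappears from global guarantees. Log-concave rewards include concave functions clipped to $[0,1]$. They also include the probability that a log-linear policy produces a given correct response. Theorem 3 (proof in App. B.4) applies to Algorithm 1 unchanged.

**Theorem 3 (Dimension-free global guarantee).** *Let $J$ be log-concave and $p_0=J_\mu(\theta_0)>0$. For every $\theta^*$, with $K=\|\theta^*-\theta_0\|^2/\mu^2$,*
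$$\mathbb E\,J(\theta_{\rm out})\ \ge\ J_\mu(\theta^*)-\frac1{\sqrt N}\left(\frac{\sqrt2\,(K+1)}{p_0}+\frac4{p_0^2}\right).$$

The cost is thus set by the distance to a solution that tolerates noise of size $\mu$, measured in units of $\mu$.

### 3.4 The Optimality Theorem

Theorem 4 (proof in App. B.5) covers all adaptive randomized algorithms, with queries anywhere in $\mathbb R^d$.

**Theorem 4 (Matching lower bounds).** *There is an absolute constant $c>0$ for which the following hold.*

*(i) Stationarity. Let $\varepsilon\le1/4000$ and $d\ge\varepsilon^{-2}$. Suppose an algorithm returns, for every $J$, an $\varepsilon$-stationary pair at scale $\mu$ with probability at least $3/4$. Then it needs at least $c\varepsilon^{-4}$ rollouts in the worst case. The same holds if each query returns $J(x)$ exactly.*

*(ii) Global optimization. Let $K\ge1$ and $N\ge K^2$, and let $d$ be sufficiently large. For every algorithm that uses $N$ rollouts and returns $\hat\theta$, there are a log-concave $J$ with $J_\mu(\theta_0)\ge1/3$ and a point $\theta^*$ with $\|\theta^*-\theta_0\|^2=K\mu^2$ such that*
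$$\mathbb E\,J(\hat\theta)\le J_\mu(\theta^*)-\frac K{40\sqrt N}.$$

**Remark.** Thms. 1 and 4(i) determine the complexity as $\Theta(\varepsilon^{-4})$ for all $d\ge\varepsilon^{-2}$. The exact-value instances have deterministic rewards, so sharing data between evaluations reveals nothing further. Any worst-case advantage of matched data must therefore come from additional regularity, such as the per-sample smoothness assumed in [1].

### 3.5 Simulating First-Order Training

We next turn rollouts into gradients with Gaussian noise. For an integer $\ell\ge1$ and $j=1,\dots,2\ell$, put
$$t_j=\frac{(2j-1)\pi}{2\ell},\qquad r_j=\frac{\sin t_j}2,\qquad\omega_j=\frac1{4\ell^2\sin^2(t_j/2)} .$$
The weights $\omega_j$ sum to one.

**Algorithm 2.** The inputs are $\theta$, $\mu$ and $\ell$.

1. Draw $u\sim\gamma$ and $m\sim\mathrm{Poisson}(1)$.
2. Run $m$ independent tests. Each draws $j\sim\omega$ and $z\sim\gamma$, and observes a rollout $R$ at $\theta+\mu\big(r_ju+\sqrt{1-r_j^2}\,z\big)$. The test passes if $j$ is odd and $R=1$, or if $j$ is even and $R=0$.
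3. If all tests pass, return $2\ell u/\mu$. Otherwise restart.

Theorem 5 (proof in App. B.6) identifies the law of the output.

**Theorem 5 (Gaussian gradient simulation).** *Algorithm 2 uses at most three rollouts in expectation. Let $\nu=2\ell/\mu$.*

*(i) Arbitrary policies. The output is within total variation $2^{-\ell}$ of $\mathcal N(\nabla J_\mu(\theta),\nu^2I)$.*

*(ii) Log-linear policies. Under Assumption 2, set $z=0$ in every test, and take*
$$\mu=\frac1{4M\sqrt H},\qquad M^2=2\log(2H^5V16^\ell).$$
*Then the output is within total variation $10\cdot2^{-\ell}$ of $\mathcal N(\nabla J(\theta),\nu^2I)$.*

**Remark.** Consider any optimizer that makes $n$ adaptive calls to one of these Gaussian oracles. It can be run with at most $3n$ rollouts in expectation. Coupling the calls one at a time shows that the law of its entire run changes by at most $10n2^{-\ell}$. Thus $\ell=O(\log n)$ suffices, and no stability of the optimizer is needed.

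Corollary 1 (proof in App. B.7) applies this to the true on-policy objective.

**Corollary 1 (The unsmoothed objective).** *Under Assumption 2, run $n$ steps of gradient ascent with the sampler of Thm. 5(ii). Take $\ell=\lceil2\log_2(2n)\rceil$ and step size $1/(\nu\sqrt{Hn})$. Then*
$$\frac1n\sum_{t<n}\mathbb E\|\nabla J(\theta_t)\|^2=O\!\left(\frac{H\log^{3/2}(2HVn)}{\sqrt n}\right).$$

The standard analysis of REINFORCE, which uses backpropagation, gives $O(H/\sqrt n)$ in this setting (cf. [11]).

## 4 Conclusions and Limitations

The factor $d$ in the variance of a mismatched ZO estimator comes from a Gaussian component that can be reused as perturbation noise. Reusing it gives optimal dimension-free rates for smoothed stationarity and for log-concave optimization. Rollouts can also simulate gradients with isotropic Gaussian noise at a dimension-free cost.

**Limitations and Future Work.** For general policies, our guarantees refer to smoothed gradients or perturbed comparators. If a model tolerates only $\mu=O(d^{-1/2})$, the dimension returns through $\mu$. Some restriction of this kind is unavoidable, because unsmoothed stationarity for general smooth functions has a cost linear in $d$ [12]. At a prescribed radius, we leave a gap between $\Omega(\varepsilon^{-4})$ and $O(\varepsilon^{-5})$. Corollary 1 compares worst-case bounds, and REINFORCE can be much better on individual instances. We report no experiments.

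## References

[1] L. Chen, J. Qiu, C. Wei, Y. Shu, K. He. The cost of mismatch: noise amplification in zeroth-order reinforcement learning. arXiv:2611.03260, 2026.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] T. Salimans et al. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

[4] X. Qiu et al. Evolution strategies at scale: LLM fine-tuning beyond reinforcement learning. Preprint, 2025.

[5] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[6] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.

[7] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[8] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

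[9] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[10] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.

[11] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[12] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[13] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[14] A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. Gradient-free optimization of highly smooth functions. arXiv:2306.02159, 2023.

[15] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. IEEE Trans. Inf. Theory, 2015.

[16] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

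[17] H.-G. Beyer. Mutate large, but inherit small! PPSN, 1998.

[18] S. Lakshmivarahan, M. Thathachar. Absolutely expedient learning algorithms for stochastic automata. IEEE Trans. Syst. Man Cybern., 1973.

[19] Y. Akimoto, Y. Ollivier. Objective improvement in information-geometric optimization. FOGA, 2013.

[20] H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.

[21] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[22] S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. Statist. Sci., 2013.

[23] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[24] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl., 2001.

[25] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

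[26] A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. Bernoulli, 2006.

[27] M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. Jahresber. DMV, 1914.

[28] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Related Work

**Dimension dependence in ZO optimization.** One-point estimators and the smoothed-gradient criterion are studied in [13] and [5], with bounds polynomial in $d$. Later results for nonconvex objectives keep a polynomial dependence [1, 6, 14]. The lower bounds of [12, 15] concern unsmoothed objectives or Goldstein stationarity, so they do not conflict with our results. Weak dependence on $d$ has been studied under effective-rank and curvature-trace conditions [2, 7, 16]. The descent step in Cor. 1 is a trace argument of that kind. Thms. 1, 2 and 5(i) use no such condition.

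**Evolution strategies and monotone improvement.** Taking a step much smaller than the tested perturbation is the rescaled-mutation idea [17]. Monotone expected reward is classical for finite learning automata [18], and related improvement guarantees hold for infinite-population updates [19]. Gaussian homotopy methods also shrink the smoothing radius [20]. Revealing a Gaussian gradually, so that its conditional expectations form a martingale, underlies stochastic localization [21]. Our contribution is to tie the radius to the update noise, which yields an exact single-rollout identity and optimal rates.

**Sampling and Gaussian analysis.** The weight decay in (3) has the form of the preconditioned Crank–Nicolson proposal [22]. Gopi, Lee and Liu [23] sample regularized Gibbs measures with a nearly dimension-free number of value queries. They assume convexity and Lipschitz continuity, and use matched evaluations. Lemma 3 below combines standard semigroup regularization estimates, as in [24]. Algorithm 2 combines Pisier's approximation of the first Hermite projection by noise operators [25] with Poisson rejection sampling [26].

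## B Proofs

### B.1 Proofs of Lemmas 1 and 2

The value $v$ arises either from $u=v$ and $R=1$, or from $u=-v$ and $R=0$. Its density with respect to $\gamma$ is therefore
$$p(v)=1+f(v)-f(-v)=1+2\sum_{k\text{ odd}}f_k(v),\qquad0\le p\le2 .$$
By the definition of $\sigma^+$,
$$J_{\sigma^+}(\theta^+)=\mathbb E_zf\big(\rho v+\sqrt{1-\rho^2}\,z\big)=U_\rho f(v).$$
Thus $\delta=\sum_{k\ge1}\rho^kf_k(v)$. Integrating against $p$ and using orthogonality gives the identity, and (1) gives its lower bound. Since $p\le2$,
$$\mathbb E\,\delta^2\le2\sum_{k\ge1}\rho^{2k}\|f_k\|_2^2\le2\rho^2\|f_1\|_2^2+\rho^4/2 .$$
This proves Lemma 1.

The bound $p\le2$ also gives $\mathrm{KL}(p\gamma\|\gamma)\le\log2$. By Talagrand's inequality, $v$ can be coupled with $z\sim\gamma$ so that $\mathbb E\|v-z\|^2\le2\log2\le2$. Put $g=v-z$. Then $\mathbb Eg=\mathbb Ev=2\,\mathbb E[f(u)u]=2\sigma\nabla J_\sigma(\theta)$. This proves Lemma 2. ∎

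Along an iteration, we apply Lemma 2 conditionally at each step. Optimal couplings can be chosen measurably [28, Cor. 5.22]. We include the earlier vectors $z_i$ in the past. Each $z_t$ then has law $\gamma$ given the past, and the conditional law of $v_t$ is unchanged.

### B.2 Proof of Theorem 1

We have $\sigma_t^2\ge\mu^2(1-N\rho^2)=\mu^2/2$. Let $A_t=J_{\sigma_t}(\theta_t)\in[0,1]$. Summing Lemma 1 gives
$$1\ \ge\ \mathbb EA_N-A_0\ \ge\ 2\rho\sum_{t<N}\sigma_t^2\,\mathbb E\|\nabla J_{\sigma_t}(\theta_t)\|^2\ \ge\ \rho N\mu^2\mathcal G. \tag{4}$$
Since $\rho N=\sqrt{N/2}$ and $\mathbb EA_N=\mathbb EJ(\theta_{\rm out})$, parts (i) and (ii) follow.

The process $A_t$ is a submartingale. Let $Z_t$ be the martingale in its Doob decomposition, so that $A_t\ge A_0+Z_t$. Lemma 1 and (4) give
$$\mathbb EZ_N^2\le\rho+N\rho^4/2=\rho+\rho^2/4\le N^{-1/2}.$$
Doob's maximal inequality proves (iii). The last claim follows from (i) and Markov's inequality. ∎

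### B.3 Proof of Theorem 2

Translate and rescale so that $\theta_0=0$ and $\mu=1$. Write $h=J_1$, $a=\sqrt{1-\rho^2}$ and $s=\sqrt{1+\rho^2}$. Then $J_s(ax)=U_ah(x)$. We first bound the effect of weight decay.

**Lemma 3.** *Suppose $x$ has a bounded density $p$ with respect to $\gamma$, and put $W=W_2(p\gamma,\gamma)$. If $\rho\le1/2$, then $|\mathbb E[U_ah(x)-h(x)]|\le4\rho^2W$.*

*Proof.* Let $P_t=U_{e^{-t}}$, $\tilde f(y)=J(\sqrt2y)$ and $t_0=\frac12\log2$. Then $h=P_{t_0}\tilde f$ and $U_ah=P_{t_0-\log a}\tilde f$.

Define $\chi(t)=\int p\,P_t\tilde f\,d\gamma$. Fix $t\ge t_0$, and put $b=t/3$, $k=P_bp$ and $\lambda=(e^{2b}-1)^{-1/2}\le2$. Self-adjointness and integration by parts give
$$\chi'(t)=-\int\langle\nabla P_bk,\nabla P_b\tilde f\rangle\,d\gamma .$$
For any bounded $q$,
$$\nabla P_bq(y)=\lambda\,\mathbb E_z\big[q\big(e^{-b}y+\sqrt{1-e^{-2b}}\,z\big)\,z\big].$$
Taking $q=\tilde f$ gives $\|\nabla P_b\tilde f\|\le\lambda/2$. For $q=k$, apply the mean bound in Talagrand's inequality to the law of $z$ tilted by $k(e^{-b}y+\sqrt{1-e^{-2b}}z)$. This gives
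$$\|\nabla P_bk\|^2\le2\lambda^2\,P_bk\,\big(P_b(k\log k)-P_bk\log P_bk\big).$$
Cauchy–Schwarz and $\int P_bk\log P_bk\,d\gamma\ge0$ now yield
$$\int\|\nabla P_bk\|\,d\gamma\le\lambda\sqrt{2\,\mathrm{KL}(k\gamma\|\gamma)} .$$

The transition laws of $P_b$ from two points $y,y'$ have divergence $\lambda^2\|y-y'\|^2/2$. Joint convexity of KL under an optimal coupling therefore gives $\mathrm{KL}(k\gamma\|\gamma)\le\lambda^2W^2/2$. Hence $|\chi'(t)|\le\lambda^3W/2\le4W$. Integrate over an interval of length $-\log a\le\rho^2$. ∎

Let $\beta^2=N^{-1}\sum_{t<N}\mathbb E\|\nabla J_s(y_t)\|^2$.

**Step 1: One-step progress.** The move from $y_t$ to $x_{t+1}$ is (2) with radius $s$ and parameter $\rho/s$. The remaining radius is $1$. By Lemma 1,
$$\mathbb E\,h(x_{t+1})\ge\mathbb E\,U_ah(x_t)+2\rho\,\mathbb E\|\nabla J_s(y_t)\|^2 .$$
Each $v_t$ has conditional density at most $2$, so $x_t$ has density at most $2^t$ with respect to $\gamma$. Thus Lemma 3 applies.

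**Step 2: Distance from the Gaussian.** Write $v_t=z_t+g_t$ as in Lemma 2. Set $X_0=x_0$ and $X_{t+1}=aX_t+\rho z_t$. Then $X_t\sim\gamma$ and
$$x_t-X_t=\rho\sum_{i<t}a^{t-1-i}g_i .$$
Split $g_i$ into its conditional mean $2s\nabla J_s(y_i)$ and a martingale difference of second moment at most $2$. Since $2s\le3$, for $t\le N$ we obtain
$$W_2(\mathrm{law}(x_t),\gamma)\le3\rho N\beta+\rho\sqrt{2N}.$$

**Step 3: Telescope.** Since $0\le h\le1$, Steps 1 and 2 and Lemma 3 give
$$2\rho N\beta^2\le1+4\rho^2N\big(3\rho N\beta+\rho\sqrt{2N}\big).$$
Divide by $2\rho N$ and use $6\rho^2N\beta\le\beta^2/2+18\rho^4N^2$. Then
$$\beta^2\le\frac1{\rho N}+36\rho^4N^2+4\rho^2\sqrt{2N}\le5.7\,N^{-2/5}.$$

**Step 4: The output.** We have $\mathbb E_z\nabla h(y+\rho z)=\nabla J_s(y)$. By (1), $\|\nabla^2h\|_F^2\le1/2$ everywhere. The Gaussian Poincaré inequality gives
$$\mathbb E\|\nabla h(\hat\theta)\|^2\le\beta^2+\rho^2/2\le6N^{-2/5}.\qquad∎$$

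### B.4 Proof of Theorem 3

**Step 1: A comparator with the same noise.** Write $v_t=z_t+g_t$, and set $X_0=\theta^*$ and $X_{t+1}=X_t+\rho\sigma_tz_t$. Define
$$A_t=J_{\sigma_t}(\theta_t),\qquad B_t=J_{\sigma_t}(X_t),\qquad\Gamma_t=B_t-A_t .$$
The process $B_t$ is a martingale, because $\rho^2\sigma_t^2+\sigma_{t+1}^2=\sigma_t^2$. Hence $\Gamma_t$ is a supermartingale. Moreover, $\mathbb E\Gamma_N=J_\mu(\theta^*)-\mathbb EJ(\theta_{\rm out})$.

**Step 2: Stopping.** Let $\tau$ be the first $t$ with $\Gamma_t\le0$ or $A_t<p_0/2$, and let $\tau=\infty$ if there is none. Optional stopping, $\Gamma_t\le1$ and Thm. 1(iii) give, for every $t\le N$,
$$\mathbb E\Gamma_N\le\mathbb E\Gamma_{t\wedge\tau}\le\mathbb E[\Gamma_t\mathbf 1_{t<\tau}]+\frac4{p_0^2\sqrt N}. \tag{5}$$

**Step 3: Distance decrease.** Let $D_t=X_t-\theta_t$. By Prékopa's theorem, $J_{\sigma_t}$ is log-concave. For $t<\tau$ it follows that
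$$\langle\nabla J_{\sigma_t}(\theta_t),D_t\rangle\ge A_t\log\frac{B_t}{A_t}\ge\frac{A_t\Gamma_t}{B_t}\ge\frac{p_0}2\Gamma_t .$$
The Gaussian parts cancel in $D_{t+1}=D_t-\rho\sigma_tg_t$. By Lemma 2, on $\{t<\tau\}$,
$$\mathbb E\big[\|D_{t+1}\|^2\mid\text{past}\big]\le\|D_t\|^2-\rho\mu^2p_0\Gamma_t+2\rho^2\mu^2 .$$
Summing over $t<\tau\wedge N$ gives $\rho p_0\sum_{t<N}\mathbb E[\Gamma_t\mathbf 1_{t<\tau}]\le K+1$. Averaging (5) over $t<N$ completes the proof. ∎

### B.5 Proof of Theorem 4

Again take $\mu=1$ and $\theta_0=0$. Let $\psi(s)=(1+e^{-s})^{-1}$. Then
$$0\le\tfrac14-\psi'(s)=\tfrac14\tanh^2(s/2)\le\min\{|s|/8,\ s^2/16\}. \tag{6}$$

**Lemma 4.** *Let $C\subseteq\mathbb R^d$ and $\varphi:C\to\mathbb R^m$ be Borel, with $\|\varphi\|\le1$. For $w\sim\mathcal N(0,I_m)$, define $J^w(x)=\psi(\alpha\langle w,\varphi(x)\rangle)$ on $C$ and $J^w=0$ elsewhere. After any $N$ adaptive rollouts, one can write $w=\zeta+\xi$ with $\mathbb E\|\xi\|\le\alpha\sqrt N/2$. Here $\zeta\sim\mathcal N(0,I_m)$ is independent of the transcript, which includes the algorithm's randomness.*

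*Proof.* The posterior density of $w$ with respect to $\gamma$ is proportional to a product of log-concave factors $\psi(\pm\alpha\langle w,\varphi(x_i)\rangle)$. By Brascamp–Lieb, the logit at the next query has posterior variance at most $\alpha^2$.

Since $\psi'\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}\,\psi(s)\,\|\,\mathrm{Ber}\,\psi(s'))\le(s-s')^2/8$. Take $s'$ to be the posterior mean of the logit. It follows that each rollout has conditional mutual information at most $\alpha^2/8$ with $w$.

By the chain rule, the final posterior has expected divergence at most $N\alpha^2/8$ from $\gamma$. Talagrand's inequality, applied conditionally on the transcript, gives the coupling with $\mathbb E\|\xi\|^2\le N\alpha^2/4$. ∎

**Step 1: Part (i) for rollouts.** Let $\alpha=20\varepsilon\le1/200$, and suppose $N\le10^{-4}\alpha^{-4}$. Take $C=\mathbb R^d$ and
$$\varphi(x)=d^{-1/2}(\cos x_i,\sin x_i)_{i\le d},\qquad G(x)=\langle w,\varphi(x)\rangle .$$
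Then $\nabla G(x)=d^{-1/2}Q_xw$, where the $d\times2d$ matrix $Q_x$ has orthonormal rows. Also $\mathbb E_z\nabla G(\theta+\sigma z)=e^{-\sigma^2/2}\nabla G(\theta)$. By (6), any output $(\theta,\sigma)$ with $\sigma\le1$ satisfies
$$\|\nabla J^w_\sigma(\theta)\|\ge\frac\alpha4\left(e^{-1/2}\frac{\|Q_\theta w\|}{\sqrt d}-\frac{\|w\|}{2\sqrt d}\;\alpha\,\mathbb E_z|G(\theta+\sigma z)|\right). \tag{7}$$

We have $d\ge\alpha^{-2}\ge40000$. Lemma 4 gives $\mathbb E\|\xi\|\le1/(200\alpha)\le\sqrt d/200$. Since $\zeta$ is independent of the output, $\|Q_\theta\zeta\|^2\sim\chi^2_d$ and
$$\alpha\,\mathbb E|G(\theta+\sigma z)|\le\alpha(1+\mathbb E\|\xi\|)\le1/100 .$$
By the Markov and Chebyshev inequalities, the four bounds
$$\|\xi\|\le0.1\sqrt d,\qquad\alpha\,\mathbb E_z|G(\theta+\sigma z)|\le0.1,\qquad\|Q_\theta\zeta\|\ge0.9\sqrt d,\qquad\|w\|\le1.5\sqrt d$$
fail with probabilities at most $0.05$, $0.1$, $0.002$ and $0.002$, respectively. When all four hold, the right side of (7) exceeds $\alpha/10=2\varepsilon$. Averaged over $w$, the algorithm therefore finds a $2\varepsilon$-stationary pair with probability at most $0.16$.

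**Step 2: Part (i) for exact values.** Suppose an algorithm succeeds with $N$ exact queries. Given rollouts for $J$, partition $\mathbb R^d$ into cubes of side $\kappa$, and let $\bar J$ be the cube-wise average of $J$. Define $\tilde J$ on each cube as an independent Bernoulli variable with mean $\bar J$.

Run the algorithm on $\tilde J$. Simulate the first query in a cube by one rollout at a uniform point of that cube, and reuse the answer afterwards. Let $(\theta,\sigma)$ be the output. We may assume $\sigma\in[2^{-1/2},1]$.

Let $k(x)$ be the gradient in $\theta$ of the density of $\mathcal N(\theta,\sigma^2I)$. Let $\bar k$ be its cube-wise average, and let $k_Q=\int_Qk$ for each cube $Q$. Then
$$\nabla\tilde J_\sigma(\theta)-\nabla J_\sigma(\theta)=\sum_Q(\tilde J_Q-\bar J_Q)\,k_Q+\int(k-\bar k)(\bar J-J).$$
As $\kappa\to0$, both $\int\|k-\bar k\|$ and $m_\kappa=\sup_Q\|k_Q\|$ tend to zero, uniformly in $(\theta,\sigma)$.

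The visited cubes contribute at most $Nm_\kappa$ to the sum. Given the transcript, the other terms are independent and centered. Their sum has second moment at most $m_\kappa\int\|k\|\le m_\kappa\sqrt{2d}$. For small $\kappa$, chosen independently of $J$, the two gradients are thus within $\varepsilon$ with probability at least $0.99$.

The output is then $2\varepsilon$-stationary for $J$ with probability at least $0.74$. Step 1 forces $N>10^{-4}\alpha^{-4}$.

**Step 3: Part (ii).** Take
$$C=\{\|x\|\le2\sqrt d\},\qquad\varphi(x)=\frac x{2\sqrt d},\qquad\alpha=\frac25\sqrt{K/N}.$$
Each $J^w$ is log-concave, and $J^w_1(0)=\gamma(C)/2\ge3/8$. By Lemma 4, the symmetry of $\zeta$ and $\psi'\le1/4$,
$$\mathbb EJ^w(\hat\theta)\le\frac12+\frac\alpha4\,\mathbb E\|\xi\|\le\frac12+\frac{0.02K}{\sqrt N}.$$

Let $\theta^*=\sqrt K\,w/\|w\|$ and $b=\alpha\sqrt K/2=K/(5\sqrt N)$. As $d\to\infty$, bounded convergence gives $\mathbb EJ_1^w(\theta^*)\to\mathbb E\psi(b+\alpha Z/2)$, where $Z\sim\mathcal N(0,1)$. Both $b$ and $\alpha/2$ are at most $1/5$. By (6),
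$$\mathbb E\psi(b+\alpha Z/2)=\frac12+\int_0^b\mathbb E\psi'(s+\alpha Z/2)\,ds\ge\frac12+0.245\,b=\frac12+\frac{0.049K}{\sqrt N}.$$
For large $d$, the gap averaged over $w$ exceeds $K/(40\sqrt N)$. Some $w$ attains this gap. ∎

### B.6 Proof of Theorem 5

**Step 1: The accepted law.** Let $q(u)$ be the probability that one test passes. All tests pass with probability $e^{q(u)-1}\ge1/e$. An attempt uses one rollout on average, so Wald's identity bounds the expected total by $e<3$.

The accepted $u$ has density proportional to $e^{a(u)}$ with respect to $\gamma$, where $a=q-1/2$. Let $b(u)=\langle w,u\rangle$ for a vector with $\|w\|\le1/2$. The density proportional to $e^b$ is that of $\mathcal N(w,I)$. The total variation distance between the two laws is at most
$$\frac{\int|e^a-e^b|\,d\gamma}{\int e^b\,d\gamma}\le\|a-b\|_2\,\frac{\|e^a\|_2+\|e^b\|_2}2\le2\|a-b\|_2. \tag{8}$$
Here we used $\int e^bd\gamma\ge1$, $|a|\le1/2$ and $\|e^b\|_2\le e^{1/4}$.

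**Step 2: Interpolation.** Riesz's formula [27] states that $\sum_j\omega_j=1$, and that every trigonometric polynomial $T$ of degree at most $\ell$ satisfies
$$T'(0)=\ell\sum_j(-1)^{j+1}\omega_jT(t_j).$$
Apply it to $T(t)=(\frac12\sin t)^k$. The numbers $c_k=\sum_j(-1)^{j+1}\omega_jr_j^k$ then satisfy
$$c_k=\frac{\mathbf 1_{k=1}}{2\ell}\quad(0\le k\le\ell),\qquad|c_k|\le2^{-k}\quad(k>\ell). \tag{9}$$
In particular, the even indices have total weight $1/2$.

**Step 3: Part (i).** With $f(u)=J(\theta+\mu u)$,
$$a=\sum_j(-1)^{j+1}\omega_jU_{r_j}f=\frac{f_1}{2\ell}+\sum_{k>\ell}c_kf_k .$$
Take $w=\mu\nabla J_\mu(\theta)/(2\ell)$. By (1) and (9), $\|w\|\le1/4$ and $\|a-b\|_2\le2^{-\ell-2}$. Apply (8) and rescale by $2\ell/\mu$.

**Step 4: Analytic approximation for part (ii).** Call a state $s$ *good* for $u$ if $|\langle u,\phi(s,y)\rangle|\le M$ for every token $y$. Call a trajectory good if all $H$ states at which it acts are good. Let $B(u)$ be the probability under $\pi_\theta$ of a trajectory that is not good. A Gaussian union bound gives
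$$\mathbb EB(u)\le2HVe^{-M^2/2}=(2^{-\ell}/H)^4=:\beta .$$

Fix a good state, and write $x_y=\langle u,\phi(s,y)\rangle$ and $\pi=\pi_\theta(\cdot\mid s)$. For complex $\zeta$ with $|\zeta|\le\mu$,
$$\Big|\sum_y\pi(y)e^{\zeta x_y}\Big|\ge\cos(\mu M)\sum_y\pi(y)\,|e^{\zeta x_y}|.$$
Thus $\pi_{\theta+\zeta u}(\cdot\mid s)$ extends analytically to this disc, with $\ell_1$ norm at most $1/\cos(\mu M)\le e^{1/(16H)}$.

Let $F_u(\zeta)$ be the contribution of good trajectories to $J(\theta+\zeta u)$. It is analytic on the disc, and $|F_u|\le e^{1/16}\le2$. Cauchy's estimates and (9) give
$$\Big|\sum_j(-1)^{j+1}\omega_jF_u(\mu r_j)-\frac{\mu F_u'(0)}{2\ell}\Big|\le2\cdot2^{-\ell}. \tag{10}$$

**Step 5: The remaining trajectories.** For real $r$ with $|r|\le\mu$, at a good state,
$$\sum_y\frac{\pi_{\theta+ru}(y\mid s)^2}{\pi(y)}=1+\frac{\operatorname{Var}_\pi(e^{rx})}{(\mathbb E_\pi e^{rx})^2}\le1+e^{2\mu M}\sinh^2(\mu M)\le1+\frac1{8H}.$$
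The likelihood ratio, stopped on reaching the first state that is not good, therefore has second moment at most $e^{1/8}$. By Cauchy–Schwarz,
$$|J(\theta+ru)-F_u(r)|\le2\sqrt{B(u)}. \tag{11}$$

Let $S$ be the gradient of the trajectory log-probability at $\theta$. It is a sum of $H$ martingale differences, each of norm at most $2$ and second moment at most $1$. Hence $\|S\|\le2H$ and $\|\nabla J(\theta)\|\le\sqrt H$. Moreover,
$$\langle\nabla J(\theta),u\rangle-F_u'(0)=\mathbb E_{\pi_\theta}\big[R\,\langle S,u\rangle\,\mathbf 1_{\text{not good}}\big].$$
By Jensen's and Hölder's inequalities, the $L^2(\gamma)$ norm of this expression is at most $3^{1/4}\cdot2H\beta^{1/4}\le3\cdot2^{-\ell}$.

In part (ii), $a(u)=\sum_j(-1)^{j+1}\omega_jJ(\theta+\mu r_ju)$. Take $w=\mu\nabla J(\theta)/(2\ell)$, which has norm at most $1/8$. Combining (10), (11) and the last bound, and using $\mu/(2\ell)\le1/8$, gives
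$$\|a-b\|_2\le2\cdot2^{-\ell}+2\sqrt\beta+2^{-\ell}\le5\cdot2^{-\ell}.$$
Now (8) proves part (ii). ∎

### B.7 Proof of Corollary 1

Let $\Sigma$ be the sum of the $H$ conditional feature covariances along a trajectory. The Fisher matrix is $\mathcal F=\mathbb E[SS^\top]=\mathbb E\Sigma$, and $\operatorname{tr}\mathcal F\le H$. Since $\nabla^2J=\mathbb E[R(SS^\top-\Sigma)]$, we have $-\mathcal F\preceq\nabla^2J\preceq\mathcal F$. Thus $J$ is $H$-smooth, and its Laplacian is at most $H$ in absolute value. The heat equation gives $|J_\sigma-J|\le H\sigma^2/2$.

First suppose the oracle is exactly Gaussian. The step size $\eta=1/(\nu\sqrt{Hn})$ is at most $1/H$, so
$$\mathbb E[J(\theta_{t+1})\mid\theta_t]=J_{\eta\nu}\big(\theta_t+\eta\nabla J(\theta_t)\big)\ge J(\theta_t)+\frac\eta2\|\nabla J(\theta_t)\|^2-\frac{H\eta^2\nu^2}2 .$$
Summing bounds the average squared gradient by $3/(\eta n)=24\ell MH/\sqrt n$.

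Replacing the Gaussian oracle by Algorithm 2 changes the law of the run by at most $10n2^{-\ell}\le3/n$ in total variation. Since $\|\nabla J\|^2\le H$, the bound increases by at most $3H/n$. Finally, $\ell M=O(\log^{3/2}(2HVn))$. ∎
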